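\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\hu}{\hat{\mathbf{u}}}
\newcommand{\hU}{\hat{\mathbf{U}}}
\newcommand{\hW}{\hat{\mathbf{W}}}
\newcommand{\hS}{\hat{\mathbf{S}}}
\newcommand{\Wo}{(\mathbf{I}_d,\mathbf{0})}

\begin{document}

\title{\bf A Short Proof of the Limiting Normality of Projection Pursuit for non-Gaussian Independent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In independent component analysis with several Gaussian noise components, the signals can be estimated by maximizing a convex combination of squared skewness and squared excess kurtosis. Virta, Nordhausen and Oja (2016) obtained the limiting normal distributions of the deflation-based and the symmetric estimate of this kind. This paper gives one short, self-contained proof of both results. The estimated components are exactly centered and uncorrelated in the sample, so the squares and cubes in the estimating equations may be replaced by their linear regression residuals. A single algebraic identity then reduces the problem to linear equations in at most two unknowns. Their solutions are sums of uncorrelated terms, from which the variances can be read off. The only probabilistic tools are the law of large numbers, the central limit theorem and Slutsky's theorem, and sixth moments suffice in place of eighth.
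\end{abstract}

\section{INTRODUCTION}

\subsection{Blind source separation with Gaussian components}

In \textit{independent component analysis} (ICA) one observes independent copies of
\begin{equation}\label{eq:model}
\bx=\boldsymbol{\mu}+\boldsymbol{\Omega}\bz,
\end{equation}
where $\boldsymbol{\Omega}$ is an invertible $p\times p$ matrix and the latent vector $\bz$ has independent components. \citet{VNO} let $d$ of the components be non-Gaussian \textit{signals} and the rest Gaussian \textit{noise}. They estimate the signal rows of $\boldsymbol{\Omega}^{-1}$ by \textit{projection pursuit}, using a weighted sum of the squared third and fourth cumulants as the index. Their main result, stated as Theorem 4.2 for one-by-one extraction and as Theorem 5.2 for simultaneous extraction, is that the estimates are asymptotically normal with explicit variances. Our objective is a simpler proof of these two theorems.

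\subsection{Earlier proofs of limiting normality}

The two estimates belong to the FastICA family of \citet{HO97} and \citet{H99}. For early variance formulas, see \citet{TKO} and \citet{Ollila}. The shortest earlier derivation known to us is that of \citet{NIMOO} and \citet{INOO}, who linearize a vector-valued estimating equation obtained from a Lagrangian. It concerns deflation with a single nonlinearity. In the form given by \citet{INOO} it takes as hypotheses both consistency and a Taylor expansion with a remainder negligible at the root-$n$ scale, with the remark that the expansion holds for the cubic nonlinearity under sixth moments. \citet{MTNO} and \citet{MNOTV} extend the approach to symmetric estimates. \citet{Wei} treats symmetric FastICA by stacking the centering, whitening and stationarity conditions and applying the theory of M-estimators.

The proof of \citet{VNO} quotes two linearizations from \citet{NIMOO} and combines them for the two cumulants. The symmetric estimate then requires a second system of equations and further expansions, modeled on \citet{MTNO}. In both cases the outcome is a combination of correlated statistics, whose variance is computed from a $7\times7$ table of covariances.

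\subsection{The use of residual polynomials}

We change the form of the estimating equations before expanding them. The equations involve sample averages of $y_k^2y_l$ and $y_k^3y_l$, where $y_k$ and $y_l$ are distinct estimated components. Since $y_l$ and $y_ky_l$ average exactly to zero, any affine function of $y_k$ may be subtracted from $y_k^2$ and $y_k^3$. We subtract the population regression lines. This one choice removes all first-order terms but one, and it also makes the statistics in the final expansion uncorrelated.

The ingredients have precedents. It is known that FastICA is insensitive to linear terms in the nonlinearity, see \citet{H99} and \citet{VN17}. Making an estimating function orthogonal to nuisance directions goes back to \citet{Neyman}, and in ICA to \citet{AC}. Plane rotations are used by \citet{Comon}, and the decoupling of the linearized equations into pairs is described by \citet{Cardoso}. \citet{MNOTV} rewrite their variances, once derived, using partial correlations, and their Theorem 2 has the same weighted form as our $B_{kl}+B_{lk}$ below. The contribution here is to put the residuals at the start of the argument and so obtain a short, complete proof for both estimates at once.

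\subsection{The structure of the paper}

Section \ref{sec:nota} fixes the notation and Section \ref{sec:model} the assumptions. The two theorems are stated in Sections \ref{sec:sep} and \ref{sec:sym}, and Section \ref{sec:disc} compares the proof with the earlier ones. All proofs are in the Appendix, the main argument being in Section \ref{app:limit}.

\section{NOTATION}\label{sec:nota}

\subsection{Univariate moments and residuals}

Fix $\alpha\in[0,1]$ and put $\alpha_1:=3\alpha$ and $\alpha_2:=4(1-\alpha)$. When $\alpha=1$, all terms with the factor $\alpha_2$ are omitted. For a component $z_k$ with mean zero and variance one, let
\begin{gather*}
\gamma_k:=E(z_k^3),\qquad \beta_k:=E(z_k^4),\qquad \kappa_k:=\beta_k-3,\\
g_k:=\alpha\gamma_k^2+(1-\alpha)\kappa_k^2,\qquad c_k:=\alpha_1\gamma_k^2+\alpha_2\kappa_k^2 .
\end{gather*}
Note that $c_k>0$ exactly when $g_k>0$. Regressing $z_k^2$ and $z_k^3$ on $1$ and $z_k$ leaves the \textit{residual polynomials}
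\[
f_{2k}(t):=t^2-\gamma_kt-1,\qquad f_{3k}(t):=t^3-\beta_kt-\gamma_k .
\]
Each of them satisfies
\begin{equation}\label{eq:orth}
E[f(z_k)]=E[f(z_k)z_k]=0 .
\end{equation}
So does the polynomial $h_k$ defined by
\[
c_kh_k=\alpha_1\gamma_kf_{2k}+\alpha_2\kappa_kf_{3k}.
\]
If $c_k=0$, the right-hand side vanishes and we take $h_k:=0$. The limiting variances will be
\[
A_k:=E[h_k(z_k)^2],\qquad
B_{kl}:=\frac{c_k^2A_k+c_l^2(A_l+1)}{(c_k+c_l)^2},\qquad
D_k:=\frac{\kappa_k+2}{4}.
\]
These are the constants of \citet[Section 2.1]{VNO}. Indeed, by \eqref{eq:orth},
\begin{align*}
c_k^2A_k={}&\alpha_1^2\gamma_k^2\{\beta_k-1-\gamma_k^2\}
+2\alpha_1\alpha_2\gamma_k\kappa_k\{E(z_k^5)-\gamma_k-\gamma_k\beta_k\}\\
&+\alpha_2^2\kappa_k^2\{E(z_k^6)-\gamma_k^2-\beta_k^2\},
\end{align*}
which is the numerator of their $A_k$. The numerator of their $B_{kl}$ is the sum of this expression, its analogue for $l$, and $\alpha_1^2\gamma_l^4+2\alpha_1\alpha_2\gamma_l^2\kappa_l^2+\alpha_2^2\kappa_l^4=c_l^2$.

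\subsection{Vector- and matrix-valued quantities}

The standard basis of $\mathbb{R}^p$ is $\be_1,\ldots,\be_p$, the Kronecker delta is $\delta_{kl}$, and $\|\cdot\|$ is the Frobenius norm. We write $E_n$ for the average over the sample $\bx_1,\ldots,\bx_n$, any estimated coefficients being held fixed in the averaging. Let
\[
\bar{\bx}:=E_n[\bx],\qquad \hS:=E_n[(\bx-\bar{\bx})(\bx-\bar{\bx})^T],\qquad \bx_{st}:=\hS^{-1/2}(\bx-\bar{\bx}),
\]
with the symmetric positive definite square root. The sample projection index of a unit vector $\bu$ is
\[
\hat G(\bu):=\alpha\left(E_n[(\bu^T\bx_{st})^3]\right)^2+(1-\alpha)\left(E_n[(\bu^T\bx_{st})^4]-3\right)^2 .
\]
Replacing $E_n$ by $E$ and $\bx_{st}$ by $\bz$ defines the population index $G(\bu)$, for which $G(\be_k)=g_k$.

\section{SIGNAL SEPARATION MODEL}\label{sec:model}

\subsection{The assumptions}

As in the theorems to be proved, the sample comes from \eqref{eq:model} with $\boldsymbol{\Omega}=\bI_p$. Thus $\bx-\bar{\bx}=\bz-\bar{\bz}$.

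\begin{assumption}\label{as:ind}
The variables $z_1,\ldots,z_p$ are independent with mean zero and variance one, and $z_{d+1},\ldots,z_p$ are Gaussian.
\end{assumption}

\begin{assumption}\label{as:pos}
We have $g_k>0$ for all $k\le\min(d,p-1)$.
\end{assumption}

\begin{assumption}\label{as:mom}
The sixth moments of $\bz$ are finite if $\alpha<1$, and the fourth moments are finite if $\alpha=1$.
\end{assumption}

\citet{VNO} assume eighth and sixth moments, respectively. Assumption \ref{as:pos} includes their supplementary case, in which $d=p$ and one $g_k$ vanishes. We label that component last. This costs nothing for the symmetric estimate, and for deflation their variance formulas are otherwise undefined.

Consistency rests on the following form of the usual contrast inequality. It is implicit in the proof of their Theorem 4.1, and we prove it again in the Appendix.

\begin{lemma}\label{lem:contrast}
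Every unit vector $\bu=(u_1,\ldots,u_p)^T$ satisfies $G(\bu)\le\sum_{l=1}^p g_lu_l^4$.
\end{lemma}

\subsection{Estimated components and plane rotations}

Both estimates have the form $\hW=(\hat w_{kl})=\hU\hS^{-1/2}$, where the $d\times p$ matrix $\hU$ has orthonormal rows $\hu_1,\ldots,\hu_d$. Complete the rows to an orthonormal basis $\hu_1,\ldots,\hu_p$ and put $y_k:=\hu_k^T\bx_{st}$. Then, exactly,
\begin{equation}\label{eq:white}
E_n[y_l]=0,\qquad E_n[y_ky_l]=\delta_{kl}.
\end{equation}
With $\hat\gamma_k:=E_n[y_k^3]$ and $\hat\kappa_k:=E_n[y_k^4]-3$, define for $k\ne l$
\begin{equation}\label{eq:R}
R_{kl}:=\alpha_1\hat\gamma_kE_n[y_k^2y_l]+\alpha_2\hat\kappa_kE_n[y_k^3y_l].
\end{equation}
The chain rule gives the effect of rotating $\hu_k$ and $\hu_l$ in their plane:
\begin{equation}\label{eq:rot}
\begin{aligned}
\tfrac{d}{dt}\,\hat G(\hu_k\cos t+\hu_l\sin t)\big|_{t=0}&=2R_{kl},\\
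\tfrac{d}{dt}\,\hat G(\hu_l\cos t-\hu_k\sin t)\big|_{t=0}&=-2R_{lk}.
\end{aligned}
\end{equation}
This yields the estimating equations of the next two sections. They are the equations of \citet{VNO}, written in the basis $\hu_1,\ldots,\hu_p$. Since $R_{kl}$ is linear in $\hu_l$, they do not depend on how the basis is completed. A \textit{sequence of solutions} is a sequence of estimates that satisfies them with probability tending to one.

\section{ESTIMATING THE SIGNALS SEPARATELY}\label{sec:sep}

In deflation, $\hu_k$ maximizes $\hat G$ over the unit vectors orthogonal to $\hu_1,\ldots,\hu_{k-1}$. It may therefore be rotated towards any $\hu_l$ with $l>k$. By \eqref{eq:rot}, successive maximizers, local or global, are solutions in the following sense.

\begin{definition}\label{def:sep}
The matrix $\hW$ is a deflation-based solution if $R_{kl}=0$ whenever $k\le d$ and $k<l\le p$.
\end{definition}

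The next result contains Theorem 4.2 of \citet{VNO}.

\begin{theorem}\label{thm:sep}
Let Assumptions \ref{as:ind}--\ref{as:mom} hold.
\begin{enumerate}
\item[(i)] There are successive local maximizers for which $\hW\to\Wo$ almost surely. If $g_1>\cdots>g_d$, any successive global maximizers have this property after changes of sign.
\item[(ii)] For every sequence of deflation-based solutions with $\hW\to_P\Wo$, the vector $\sqrt n\,\mathrm{vec}(\hW-\Wo)$ has a centered normal limit. Its variances are
\[
ASV(\hat w_{kl})=
\begin{cases}
A_l+1,& l<k,\\
D_k,& l=k,\\
A_k,& l>k.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Local maximizers appear in (i) so that every order of the signals is covered, ties included. Global maximization extracts the signals in decreasing order of $g_k$ and leaves ties to be decided by the sample.

\section{ESTIMATING THE SIGNALS SIMULTANEOUSLY}\label{sec:sym}

The symmetric estimate maximizes $\sum_{k\le d}\hat G(\hu_k)$ over all $\hU$ with orthonormal rows. Every plane rotation is now allowed, so by \eqref{eq:rot} a maximizer is a solution in the following sense.

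\begin{definition}\label{def:sym}
The matrix $\hW$ is a symmetric solution if $R_{kl}=R_{lk}$ for $k<l\le d$ and $R_{kl}=0$ for $k\le d<l$.
\end{definition}

The next result contains Theorem 5.2 of \citet{VNO}.

\begin{theorem}\label{thm:sym}
Let Assumptions \ref{as:ind}--\ref{as:mom} hold.
\begin{enumerate}
\item[(i)] Any sequence of global maximizers satisfies $\hW\to\Wo$ almost surely, after permutations and sign changes of the rows.
\item[(ii)] For every sequence of symmetric solutions with $\hW\to_P\Wo$, the vector $\sqrt n\,\mathrm{vec}(\hW-\Wo)$ has a centered normal limit. Its variances are
\[
ASV(\hat w_{kl})=
\begin{cases}
B_{kl},& l\le d,\ l\ne k,\\
D_k,& l=k,\\
A_k,& l>d.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The proof also shows which covariances vanish. In particular, it gives the block structure in Theorem 6.1 of \citet{VNO}.

\begin{corollary}\label{cor:cov}
In both theorems the limiting covariance of $\hat w_{kl}$ and $\hat w_{k'l'}$ is zero unless $\{k,l\}=\{k',l'\}$.
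\end{corollary}

\section{DISCUSSION}\label{sec:disc}

In this paper both limiting distributions were derived from one scalar expansion, Lemma \ref{lem:key}. Three computations of the earlier proof are no longer needed. First, no vector-valued Lagrange equation is linearized. The effects of centering, of scaling and of the errors in the other rows vanish by orthogonality, and so need not be tracked. Second, the symmetric estimate requires no expansion of its own, as the two methods differ only in which scalar equation is solved at the end. Third, there is no table of covariances, because $A_k$ is a mean square and $B_{kl}$ is the variance of a sum of three uncorrelated terms. Nor is a general theorem on M-estimators invoked: the root-$n$ rate follows from the expansion itself.

The consistency argument is the standard one by compactness, written out for completeness. The sixth moment in Assumption \ref{as:mom} is the natural requirement, since it occurs in $A_k$ whenever $\alpha_2\kappa_k\neq0$. As in the original theorems, $p$ and $d$ are fixed and known, and nothing is claimed about the convergence of the fixed-point algorithms used to compute the estimates.

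\appendix

\section{APPENDIX}

\subsection{Proofs of Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:contrast}]
Cumulants of independent variables add. Jensen's inequality with the weights $u_l^2$ therefore gives
\begin{align*}
G(\bu)&=\alpha\Big(\sum_lu_l^3\gamma_l\Big)^2+(1-\alpha)\Big(\sum_lu_l^4\kappa_l\Big)^2\\
&\le\sum_l\left\{\alpha u_l^4\gamma_l^2+(1-\alpha)u_l^6\kappa_l^2\right\}\le\sum_lg_lu_l^4. \qedhere
\end{align*}
\end{proof}

\subsection{Proofs of Sections \ref{sec:sep} and \ref{sec:sym}: the limiting distributions}\label{app:limit}

Fix a sequence of solutions of either kind with $\hW\to_P\Wo$. Put
\[
\rho:=\|\hW-\Wo\|+n^{-1/2},
\]
so that $\rho\to_P0$, and write $a\doteq b$ when $(a-b)/\rho\to_P0$. No rate for $\rho$ is assumed. By the central limit theorem, $\bar{\bz}$ and $\hS-\bI_p$ are $O_P(n^{-1/2})$, and hence $O_P(\rho)$.

Complete the rows of $\hU=\hW\hS^{1/2}$ by applying the Gram--Schmidt process to $\be_{d+1},\ldots,\be_p$. Each $y_j$ is then an affine function of $\bz$. Its coefficients are smooth functions of $(\hW,\hS,\bar{\bz})$ near the point $(\Wo,\bI_p,\mathbf{0})$, at which $y_j=z_j$. Hence, with $z_0:=1$,
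\begin{equation}\label{eq:eps}
y_j-z_j=\sum_{m=0}^p\varepsilon_{jm}z_m,\qquad \varepsilon_{jm}=O_P(\rho),
\end{equation}
where $\varepsilon_{kl}=\hat w_{kl}$ for $k\le d$ and $l\notin\{0,k\}$. For any polynomial $q$ of degree at most four in $\mathbf{y}=(y_1,\ldots,y_p)^T$ and $\bz$, it follows that
\begin{equation}\label{eq:lln}
E_n[q(\mathbf{y},\bz)]\to_PE[q(\bz,\bz)].
\end{equation}
Indeed, $q(\mathbf{y},\bz)$ is a polynomial in $\bz$ with convergent coefficients, and the law of large numbers applies to each monomial.

\begin{lemma}\label{lem:key}
Let $k\le d$ and $l\in\{1,\ldots,p\}\setminus\{k\}$. If $f$ is a polynomial of degree at most three satisfying \eqref{eq:orth}, then
\[
E_n[f(y_k)y_l]\doteq E_n[f(z_k)z_l]+E[f'(z_k)]\,\hat w_{kl}.
\]
\end{lemma}

\begin{proof}
Write $f(a)-f(b)=(a-b)F(a,b)$, where $F$ is a polynomial of degree at most two and $F(b,b)=f'(b)$. Then
\[
f(y_k)y_l-f(z_k)z_l=f(y_k)\,(y_l-z_l)+F(y_k,z_k)z_l\,(y_k-z_k).
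\]
Insert \eqref{eq:eps} and average. By \eqref{eq:lln}, independence and \eqref{eq:orth}, the factors multiplying $\varepsilon_{lm}$ and $\varepsilon_{km}$, $0\le m\le p$, converge in probability to
\[
E[f(z_k)z_m]=0\qquad\text{and}\qquad E[f'(z_k)z_lz_m]=\delta_{lm}E[f'(z_k)],
\]
respectively. All the $\varepsilon_{jm}$ are $O_P(\rho)$, so only the term with $\varepsilon_{kl}=\hat w_{kl}$ remains.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:sep}(ii) and \ref{thm:sym}(ii)]
Define
\[
m_{kl}:=E_n[h_k(z_k)z_l]\quad(k\ne l),\qquad s_{kl}:=E_n[z_kz_l-\delta_{kl}].
\]
These are averages of i.i.d.\ centered variables with finite variances, so they are $O_P(n^{-1/2})$.

Let $k\le d$ and $l\neq k$. By \eqref{eq:white}, the powers in \eqref{eq:R} can be replaced by the residual polynomials without any error:
\[
R_{kl}=\alpha_1\hat\gamma_kE_n[f_{2k}(y_k)y_l]+\alpha_2\hat\kappa_kE_n[f_{3k}(y_k)y_l].
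\]
By Lemma \ref{lem:key} and the central limit theorem, the averages here are $O_P(\rho)$. Up to $\doteq$ we may therefore replace $\hat\gamma_k$ and $\hat\kappa_k$ by their limits, which are $\gamma_k$ and $\kappa_k$ by \eqref{eq:lln}. Since $E[f_{2k}'(z_k)]=-\gamma_k$ and $E[f_{3k}'(z_k)]=-\kappa_k$, the lemma gives
\begin{equation}\label{eq:lin}
R_{kl}\doteq c_k(m_{kl}-\hat w_{kl}).
\end{equation}
Next, multiply out $\hW\hS\hW^T=\bI_d$ and drop the terms of order $\rho^2$. For distinct $k,l\le d$ this gives
\begin{equation}\label{eq:constraint}
\hat w_{kk}-1\doteq-\tfrac12s_{kk},\qquad \hat w_{kl}+\hat w_{lk}\doteq-s_{kl}.
\end{equation}

Definitions \ref{def:sep} and \ref{def:sym} each impose one equation on the pair $\{k,l\}$. Solving it by \eqref{eq:lin} and \eqref{eq:constraint}, we get
\begin{equation}\label{eq:sol}
\hat w_{kl}\doteq
\begin{cases}
m_{kl}&\text{from }R_{kl}=0,\\[3pt]
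-(m_{lk}+s_{kl})&\text{from }R_{lk}=0,\\[3pt]
\dfrac{c_km_{kl}-c_l(m_{lk}+s_{kl})}{c_k+c_l}&\text{from }R_{kl}=R_{lk}.
\end{cases}
\end{equation}
Deflation uses the first line for $l>k$ and the second for $l<k$. The symmetric estimate uses the first line for $l>d$ and the third for $l\le d$. In these cases the respective divisors $c_k$, $c_l$ and $c_k+c_l$ are positive by Assumption \ref{as:pos}.

The right-hand sides in \eqref{eq:constraint} and \eqref{eq:sol} are $O_P(n^{-1/2})$. Thus $\rho\le O_P(n^{-1/2})+o_P(1)\rho$, which forces $\rho=O_P(n^{-1/2})$. Every error hidden in $\doteq$ is consequently $o_P(n^{-1/2})$, and joint normality follows from the multivariate central limit theorem and Slutsky's theorem.

Finally, $m_{kl}$, $m_{lk}$ and $s_{kl}$ are the averages of
\[
h_k(z_k)z_l,\qquad h_l(z_l)z_k,\qquad z_kz_l .
\]
These three variables have variances $A_k$, $A_l$ and $1$. They are uncorrelated by independence and $E[h_j(z_j)z_j]=0$. The three lines of \eqref{eq:sol} thus have limiting variances $A_k$, $A_l+1$ and $B_{kl}$. On the diagonal, \eqref{eq:constraint} gives $Var(z_k^2)/4=D_k$.
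\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cov}]
The variable averaged in the expansion of $\hat w_{kl}$ depends only on $z_k$ and $z_l$, and it vanishes when either one is integrated out. If $\{k,l\}\ne\{k',l'\}$, integrate first over a component whose index lies in only one of the two sets.
\end{proof}

\subsection{Proofs of Sections \ref{sec:sep} and \ref{sec:sym}: consistency}

We work on the event of probability one on which all sample moments of order at most four converge. There $\hS\to\bI_p$, so it is enough to show that $\hU\to\Wo$. Also $\hat G\to G$ uniformly on the unit sphere, because the coefficients of the polynomial $\hat G$ converge. Where a maximizer has to be selected, the lexicographically smallest one is a measurable choice.

\begin{proof}[Proof of Theorem \ref{thm:sep}(i)]
Let $k\le d$ and suppose that $\hu_j\to\be_j$ for all $j<k$. If $k=p$, orthogonality and a choice of sign give $\hu_p\to\be_p$. Otherwise $g_k>0$, and we put $M:=\max_{l>k}g_l$. For a unit vector $\bu$ orthogonal to $\be_1,\ldots,\be_{k-1}$, Lemma \ref{lem:contrast} gives
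\[
G(\bu)\le g_kt^2+M(1-t)^2,\qquad t:=(\be_k^T\bu)^2 .
\]
At $t=1$ the bound has value $g_k$ and derivative $2g_k>0$. It is therefore less than $g_k$ on $\tau^2\le t<1$ for some $\tau\in[0,1)$. If $g_k>M$, this holds with $\tau=0$, and we take that value.

Let $\hu_k$ maximize $\hat G$ over the unit vectors $\bu$ that are orthogonal to $\hu_1,\ldots,\hu_{k-1}$ and satisfy $\be_k^T\bu\ge\tau$. The normalized projection of $\be_k$ on the orthogonal complement of $\hu_1,\ldots,\hu_{k-1}$ tends to $\be_k$, so it belongs to this set for large $n$. Every limit point $\bu$ of $\hu_k$ thus has $G(\bu)\ge g_k$. It is also orthogonal to $\be_1,\ldots,\be_{k-1}$ and has $\be_k^T\bu\ge\tau$, so $\bu=\be_k$.

Hence $\hu_k\to\be_k$. For large $n$ the constraint $\be_k^T\bu\ge\tau$ is inactive and $\hu_k$ is a local maximizer. For the finitely many other $n$, use a global maximizer instead. If $g_1>\cdots>g_d$, then $\tau=0$ at every step, and since $\hat G$ is even the constraint only fixes the sign of a global maximizer.
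\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}(i)]
Choose the order and signs of the rows of the maximizer $\hU$ so as to minimize $\|\hU-\Wo\|$. Let $\bU=(u_{kl})$, with rows $\bu_k$, be a limit point. Comparison with the competitor $\Wo$ and Lemma \ref{lem:contrast} give
\[
\sum_{l\le d}g_l\le\sum_{k\le d}G(\bu_k)\le\sum_{l\le d}g_l\sum_{k\le d}u_{kl}^4 .
\]
Since $\sum_ku_{kl}^4\le\sum_ku_{kl}^2\le1$, each column with $g_l>0$ must contain an entry $\pm1$. That is, $\pm\be_l$ is a row of $\bU$. This determines all the rows, except possibly one when $d=p$, and that row is $\pm\be_p$ by orthogonality. By the choice of order and signs, $\bU=\Wo$.
\end{proof}

\end{document}
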